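# Can the Last-Token Lower Bound for Neural Symbolic Regression Be Proved Without Parsing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural symbolic regression uses Transformers to write, one token at a time, an expression that fits numerical data. Sato and Sato proved that, unless $\mathsf{TC}^0=\mathsf{NC}^1$, Transformers of constant depth, polynomial width and logarithmic precision cannot always choose even the last token correctly. Their proof imports four results: the completeness of the Boolean formula value problem, circuits for matching brackets, circuits for converting infix to prefix notation, and a circuit simulation of Transformers. We prove the same theorem without the first three, and we include a short proof of the fourth. A single recursion writes any logarithmic-depth circuit as an unfinished expression in which each token depends on at most one input bit. On a fixed two-point dataset, the best last token reveals the output of the circuit. The only outside result we use is that integers can be summed in $\mathsf{TC}^0$.

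## 1 Introduction

Symbolic regression is the task of finding a mathematical expression that explains a set of observations. Neural symbolic regression (NSR) assigns this task to a pre-trained Transformer, which reads the observations and emits the expression in prefix notation (Biggio et al., 2021). One would like such a model to choose each token according to how well the resulting expression fits the data.

Sato and Sato (2025, Theorem 4.1) showed that, assuming $\mathsf{TC}^0\neq\mathsf{NC}^1$, this is too much to ask even when only one leaf remains to be chosen. Their reduction receives an arbitrary bracketed Boolean formula. It matches the brackets, eliminates disjunctions, moves the symbols into prefix order and translates them into arithmetic. All of this must be done in constant depth, which is why the proof needs results on parallel parsing.

Our starting point is that the formula need not be an input at all. To place an $\mathsf{NC}^1$ language in $\mathsf{TC}^0$, we only have to handle one circuit for each input length, and that circuit is known in advance. We can therefore write it in prefix notation beforehand, leaving blanks for the input bits. The reduction then consists of filling in the blanks.

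This note makes the following contributions:

- We replace the reduction from formula evaluation, and the three results on which it rests, by one induction over the gates of a circuit.
- We obtain the full theorem from the definitions and iterated integer addition. The hard prefixes contain only the tokens $-$, $\times$ and $x_1$, and each has a unique optimal completion.

## 2 Related Work

**Table 1.** Ingredients of the two proofs.

| Proof | Completeness of Formula Evaluation | Bracket Matching | Infix-to-Prefix Conversion | Reduction Computed by | Transformer Simulation |
|---|:-:|:-:|:-:|:-:|:-:|
| Sato and Sato (2025) | ✓ | ✓ | ✓ | Threshold circuits | Cited |
| This note | – | – | – | Constants, wires and negations | Proved |

Merrill and Sabharwal (2023) showed that log-precision Transformers can be simulated in $\mathsf{TC}^0$. Their argument combines iterated addition with the table-lookup observation of Hao et al. (2022), and Liu et al. (2023) gave a similar simulation. Our Lemma A.3 is their argument applied to each coordinate. We include it for completeness and claim no novelty for it.

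Several studies have combined this simulation with the $\mathsf{NC}^1$-completeness of the Boolean formula value problem (Buss, 1987). Feng et al. (2023) did so for arithmetic expressions, and Yehudai et al. (2025) for compositional reasoning questions. Sato and Sato (2025) did so for last-token prediction, using the bracket-matching circuits of Feng et al. and the notation conversion of Buss. Theirs is the only earlier proof of the theorem that we know, and Table 1 compares it with ours.

We keep two ideas from Sato and Sato: truth values are represented by three-token expressions on a two-point dataset, and the answer is read from a choice between $x_1$ and $x_2$. Unfolding a shallow circuit into a formula is the standard reason that formula evaluation is $\mathsf{NC}^1$-hard, and writing NAND as $1-ab$ is folklore. The simplification comes from unfolding the circuit directly into the Transformer's input, so that no circuit ever has to manipulate syntax.

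## 3 Problem Formulation

We work in the setting of Sato and Sato (2025). The vocabulary $\Gamma$ is a fixed finite set. Its *leaf tokens* are the variables $x_1,\dots,x_d$ and a placeholder $C$, which stands for a constant from an interval $\mathcal C\subset\mathbb R$. Expressions are written in prefix notation, so that $(-,x_1,\times,x_2,x_2)$ denotes $x_1-x_2x_2$.

A dataset $\mathcal D=\{(\mathbf x^{(i)},y_i)\}_{i=1}^n$ consists of $n$ points of $\mathbb R^d\times\mathbb R$. Evaluating an expression at the $\mathbf x^{(i)}$ gives a vector of predictions $\hat{\mathbf y}$. The *loss* of the expression is $\mathcal L(\mathbf y,\hat{\mathbf y})$, where any placeholders receive their best values in $\mathcal C$.

The original proof uses two variables, the operators $+,-,\times$, and the mean squared error. We need only the following:

- $d\ge2$;
- $\Gamma$ contains the binary operators $-$ and $\times$;
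- $\mathcal L(\mathbf y,\hat{\mathbf y})>\mathcal L(\mathbf y,\mathbf y)$ whenever $\hat{\mathbf y}\ne\mathbf y$.

The remaining operators and the interval $\mathcal C$ are arbitrary.

## 4 Theoretical Analysis of Last-Token Prediction

We first recall the task and then state the theorem.

**Definition 4.1** (Last-token prediction; Sato and Sato, 2025). An instance of $\operatorname{LastTokenPrediction}(m)$ is a dataset $\mathcal D$ together with a sequence $\widetilde{\mathbf s}\in\Gamma^m$ that is one leaf short of a complete expression. A solution is a leaf token $u^\ast$ for which $(\widetilde{\mathbf s},u^\ast)$ has the smallest loss on $\mathcal D$.

A Transformer *solves* the problem if, on every instance, one forward pass returns a solution. The model is specified in Appendix A.1.2.

**Theorem 4.2** (Sato and Sato, 2025). *Suppose that $\mathsf{TC}^0\ne\mathsf{NC}^1$, and fix a depth $D$ and a polynomial $Q$. Then, for some $m$, every log-precision Transformer of depth $D$ and hidden dimension at most $Q(m)$ fails to solve $\operatorname{LastTokenPrediction}(m)$.*

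The proof rests on one identity. For $a,b,x_1\in\{0,1\}$,

$$
x_1-(ax_1)(bx_1)=\operatorname{NAND}(a,b)\,x_1. \tag{1}
$$

Applied gate by gate, it turns a circuit $f$ with input $w$ into an expression whose value is $f(w)x_1$. We subtract the missing leaf from this expression and choose the data so that only $x_{f(w)+1}$ gives an exact fit. A Transformer that finds this leaf has evaluated the circuit. Appendix A gives the complete proof.

## 5 Conclusion

We have shown that the last-token lower bound follows directly from the definition of $\mathsf{NC}^1$, once Transformers are viewed as threshold circuits. The proof also locates the difficulty. The problem stays hard when the dataset and the shape of the expression tree are fixed in advance, and only the lowest operators vary. What the Transformer cannot do is evaluate the expression, even when its parse tree is known.

## Appendix A: Background and Proof

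This appendix recalls the circuit classes and the Transformer model, proves the standard simulation lemma, and then proves Theorem 4.2.

### A.1 Preliminary

#### A.1.1 Circuit Complexity Classes

Both classes below are non-uniform, as in the definitions of Sato and Sato. The theorem allows an unrelated Transformer for each $m$, so their argument, like ours, produces a separate circuit for each length.

**Circuit class $\mathsf{NC}^1$.** These are the languages decided on $N$-bit inputs by polynomial-size circuits of depth $O(\log N)$, with NOT gates and AND and OR gates of fan-in two. We may assume that every gate is a NAND gate. Indeed, the substitutions

$$
\neg a=\operatorname{NAND}(a,a),\qquad a\wedge b=\neg\operatorname{NAND}(a,b),\qquad a\vee b=\operatorname{NAND}(\neg a,\neg b)
$$

at most double the depth.

**Circuit class $\mathsf{TC}^0$.** A *threshold circuit* has NOT gates and AND, OR and majority gates of unbounded fan-in. The class $\mathsf{TC}^0$ consists of the languages decided by such circuits in constant depth and polynomial size. It is contained in $\mathsf{NC}^1$, so the hypothesis of the theorem says that some $\mathsf{NC}^1$ language is not in $\mathsf{TC}^0$. We use one classical fact.

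**Fact A.1** (Iterated addition; Chandra et al., 1984). *The sum of $M$ signed $M$-bit integers can be computed by threshold circuits of constant depth and size $\operatorname{poly}(M)$.*

#### A.1.2 Log-precision Transformers

Sato and Sato use encoder–decoder Transformers with the arithmetic of Merrill and Sabharwal (2023, Section 4 and Appendix A). We spell this out.

**Definition A.2** (Log-precision Transformer). The encoder reads $\mathcal D$. The decoder reads $\widetilde{\mathbf s}$ and the output of the encoder, and returns a token $\mathsf{TF}(\widetilde{\mathbf s},\mathcal D)\in\Gamma$. On inputs of length $k=m+n$, every value is stored in a word of $p=O(\log k)$ bits, with an implied constant that does not depend on $m$. A numerical word represents $\mu2^{\epsilon}$ for integers with $|\mu|,|\epsilon|<2^p$. There are two kinds of operations:

1. A *local operation* maps a bounded number of words to a word.
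2. A *summation* adds a list of numbers exactly and truncates the result to a word.

We allow arbitrary functions as local operations. Of truncation we use only that it is a step function: the line splits into $2^{O(p)}$ intervals, on each of which it is constant.

**Lemma A.3** (Simulation). *Fix $D$, $Q$ and a dataset $\mathcal D$. For every log-precision Transformer of depth $D$ and hidden dimension at most $Q(m)$, the map $\widetilde{\mathbf s}\mapsto\mathsf{TF}(\widetilde{\mathbf s},\mathcal D)$ on $\Gamma^m$ has a threshold circuit of depth $O(1)$ and size $\operatorname{poly}(m)$. These bounds do not depend on the weights.*

*Proof.* Since $\mathcal D$ is fixed, $2^p\le\operatorname{poly}(m)$, and we can hard-wire the output of the encoder along with the weights and positions. Each coordinate of an embedding, linear map, inner product, softmax, attention average, normalization, residual connection or activation takes a bounded number of rounds of local operations and summations. Choosing the largest of the $|\Gamma|$ final scores is local. The decoder thus performs $\operatorname{poly}(m)$ operations in $O(1)$ rounds, and it suffices to implement each operation in constant depth and polynomial size.

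A local operation reads $O(p)$ bits. Each of its output bits therefore has a disjunctive normal form with $2^{O(p)}\le\operatorname{poly}(m)$ terms.

For a summation, use the same table lookup to multiply each summand by $2^{2^p}$, which gives an integer of $\operatorname{poly}(m)$ bits. Add these integers by Fact A.1. Compare the total, in parallel, with the rescaled endpoints of all the truncation intervals. Each comparison with a fixed integer has constant depth, since it is decided by the most significant differing bit. An output bit is then the OR of the membership tests for those intervals on which that bit is $1$. ∎

### A.2 Main Theorem

**Theorem A.4** (Theorem 4.2, restated). *Suppose that $\mathsf{TC}^0\ne\mathsf{NC}^1$, and fix $D$ and $Q$. Then, for some $m$, every log-precision Transformer of depth $D$ and hidden dimension at most $Q(m)$ fails to solve $\operatorname{LastTokenPrediction}(m)$.*

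*Proof.* Suppose instead that for every $m$ some such Transformer $\mathsf{TF}_m$ solves the problem. Take any language in $\mathsf{NC}^1$. Let $f$ be the output gate of its NAND circuit for inputs $w\in\{0,1\}^N$, and let $h=O(\log N)$ be the depth. Write $g(w)$ for the value of a gate $g$.

**Step 1 (construction).** Assign to each gate $g$ the token sequence

$$
\mathbf s_g(w)=
\begin{cases}
(-,\,x_1,\,x_1) & \text{if $g$ is an input with value } 0,\\
(\times,\,x_1,\,x_1) & \text{if $g$ is an input with value } 1,\\
(-,\,x_1,\,\times,\,\mathbf s_a(w),\,\mathbf s_b(w)) & \text{if } g=\operatorname{NAND}(a,b).
\end{cases}
$$

Then $\mathbf s_g(w)$ is a complete expression whose value is $g(w)x_1$ whenever $x_1\in\{0,1\}$. This holds for inputs because $x_1^2=x_1$, and it passes to the other gates by (1).

Put $\widetilde{\mathbf s}(w)=(-,\mathbf s_f(w))$. The input $w$ affects only the choice between $-$ and $\times$ in the first two cases. Hence the length $m$ of $\widetilde{\mathbf s}(w)$ is independent of $w$, and each token depends on at most one bit of $w$. The recursion tree has fewer than $2^{h+1}$ nodes, each contributing three tokens, so $m\le 3\cdot2^{h+1}\le\operatorname{poly}(N)$.

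**Step 2 (the optimal token).** Let $\mathcal D$ consist of the two points

$$
\mathbf x^{(1)}=(0,0,\dots,0),\quad y_1=0,\qquad\qquad \mathbf x^{(2)}=(1,2,\dots,d),\quad y_2=-1 .
$$

Both have $x_1\in\{0,1\}$, so on them $(\widetilde{\mathbf s}(w),u)$ evaluates to $f(w)x_1-u$. Its predictions are

$$
\hat{\mathbf y}=
\begin{cases}
(0,\ f(w)-j) & \text{if } u=x_j,\\
(-c,\ f(w)-c) & \text{if } u=C \text{ with value } c.
\end{cases}
$$

The first vector equals $\mathbf y=(0,-1)$ exactly when $j=f(w)+1$. The second never does, since that would require $c=0$ and $f(w)=-1$. The unique solution is therefore $u^\ast=x_{f(w)+1}$, and

$$
f(w)=1\iff \mathsf{TF}_m(\widetilde{\mathbf s}(w),\mathcal D)=x_2. \tag{2}
$$

**Step 3 (contradiction).** Take the circuit that Lemma A.3 gives for $\mathsf{TF}_m(\cdot,\mathcal D)$. By Step 1, each bit in the token-by-token encoding of $\widetilde{\mathbf s}(w)$ is a constant, some $w_i$, or some $\neg w_i$. Wire these into the circuit and test whether its output is $x_2$. By (2), this computes $f(w)$ in constant depth and size $\operatorname{poly}(N)$. Thus every $\mathsf{NC}^1$ language is in $\mathsf{TC}^0$, contrary to the hypothesis. ∎

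**Remark A.5** (One variable). The theorem also holds for $d=1$ if $0\in\mathcal C$. Change $y_2$ to $0$ in Step 2. The only exact fit is then $x_1$ when $f(w)=1$ and $C$ when $f(w)=0$, and Step 3 tests for $x_1$.
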